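# ON THE MINIMAX REGRET OF EMPIRICAL BAYES SEQUENTIAL TESTS THAT PAY FOR THEIR OWN DATA

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** Binomial distribution, discrete exponential family, empirical Bayes, minimax regret, sequential estimation, sequential test.

## Abstract

We consider $n$ repetitions of a sequential two-action problem in a discrete exponential family. The prior is an arbitrary unknown distribution on a compact interval, every observation is paid for, and regret is measured against the untruncated Bayes sequential test. Suppose that the sample space is finite, as in the binomial case, or that a decision may be taken without sampling. Then, for every continuous loss that penalizes exactly the wrong action, the minimax total regret has the exact order

$$\inf\{nb+(n^2tv)^{1/3}\}.$$

The infimum is over sequential estimators of the loss difference in a single component, with maximal bias $b$, expected sample size $t$ and second moment $v$. For smoothly weighted losses of power $\alpha$, the order is $n^{2/(2+\alpha)}$ if $\alpha<1$, $n^{2/3}(\log n)^{1/3}$ if the loss is linear with unequal slopes, and $n^{2/3}$ otherwise. The first two orders remain exact when the sample space is infinite and a first stage is compulsory.

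## 1. Introduction

Rates for the empirical Bayes two-action problem in discrete exponential families go back to Johns and Van Ryzin (1971) and Liang (1988). Variable sample sizes were studied by Laippala (1985), Gilliland and Karunamuni (1988) and Karunamuni (1988), the last with a one-step-look-ahead rule as the benchmark. Liang (1998) took the Bayes two-stage test as the benchmark and studied exponential convergence at a fixed prior.

Liang's test learns from first-stage observations alone. This is possible because the carrier is positive on all nonnegative integers and the loss is linear, with equal slopes and a particular weight. In the binomial family, a sample of fixed size identifies only finitely many moments of the prior, and these do not in general determine the Bayes rule (Robbins, 1956; see Li and Yang, 2026, for a quantitative study). Robbins, and Johns (1957), got around this with an extra observation in each past problem. A sequential statistician can take as many extra observations as desired, but must pay for them. We ask what it costs in all to learn the Bayes sequential test.

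We answer this up to constant factors, uniformly over priors on a compact interval and for every continuous loss as specified in Section 2, provided that the compulsory first stage, which may be empty, has finitely many outcomes. The answer is the value of an estimation problem for one component, in which neither the prior nor the sampling cost appears. In particular, asymptotically optimal binomial sequential tests exist, and we find their best uniform rate.

For a compulsory first stage with infinitely many outcomes, the upper bound still holds. We prove it sharp for power losses with exponent below one and for linear losses with unequal slopes. For these losses the Poisson problem has the same minimax order as the binomial problem, although its prior is identifiable. We make no claim of sharpness for equal slopes in that setting.

The order $n^{2/3}$ is familiar from finite games in which information must be bought (Bartók et al., 2014). Lattimore (2022) characterizes the regret of games with finitely many actions up to subpolynomial factors. Adusumilli, Gu and Tao (2026) study empirical Bayes estimation after adaptive experiments, and You (2026) designs a new experiment from given past studies. The preprint *How deep should we retest?* (2026) studies how long past records must be to reach a target regret in selection under Bernoulli mixtures.

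Our lower bound extends to stopping times the duality between estimation and two-point testing of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Our estimators use antithetic multilevel differences (Bujok, Hambly and Reisinger, 2015) with a random level (Rhee and Glynn, 2015). To obtain the exact logarithm we add a sequential screen. Adaptive sampling near a threshold appears in Broadie, Du and Moallemi (2011) and Giles and Haji-Ali (2019). Our screen differs in that it also abandons samples that are too close to the threshold.

Section 2 describes the component problem, and Section 3 constructs the empirical Bayes test. Section 4 bounds the regret from both sides and states the main theorems. The lemmas it needs are proved in Section 5. Section 6 contains two examples.

## 2. Sequential Tests

### 2.1. The Component Problem

Consider the probability functions $a(x)\beta(z)z^x$ on $\mathcal X=\{0,1,\dots\}$ or $\mathcal X=\{0,\dots,x_{\max}\}$, where $x_{\max}\ge1$ and $a>0$ on $\mathcal X$. We index the family by its **mean** $\theta$ and write $f(x|\theta)$. The parameter ranges over a compact interval $\Theta$ of possible means. If $\mathcal X$ is finite, the degenerate endpoints $0$ and $x_{\max}$ are allowed.

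Given $\theta$, the observations $X_1,X_2,\dots$ are iid, with partial sums $S_k$ and averages $\bar X_k$. For $x\in\mathcal X^k$ and a signed measure $\mu$, put

$$P_\theta(x)=\prod_{i\le k} f(x_i|\theta),\qquad P_\mu(x)=\int P_\theta(x)\,d\mu(\theta).$$

The set $\mathcal X^0$ has one element, of probability one.

We test $H_0:\theta\ge\theta_0$ against $H_1:\theta<\theta_0$, with $\theta_0$ interior to $\Theta$. Let $\ell$ be a continuous function on $\Theta$ with the same sign as $\theta-\theta_0$, and let $\|\ell\|=\max|\ell|$. Accepting $H_1$ incurs the loss $\ell^+(\theta)$, and accepting $H_0$ incurs $\ell^-(\theta)$. Each observation costs $c>0$.

A test $\delta$ consists of a stopping time $\tau\ge m$ and a terminal decision, both possibly randomized. Here $m\ge0$ is the fixed size of the compulsory first stage. There is no upper limit on $\tau$. The Bayes risk under a prior $G$ is

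$$R(G,\delta)=\int\{\ell^+(\theta)-\ell(\theta)P_\theta(\text{accept }H_0)+cE_\theta\tau\}\,dG(\theta),$$

and $R(G)=\inf_\delta R(G,\delta)$.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the family and on $\Theta,\ell,c,m$, but never on $G$ or $n$. Since $X_1$ has an exponential moment bounded on $\Theta$,

$$E_\theta(\bar X_k-\theta)^4\le Ck^{-2},\qquad P_\theta(S_k=s)\le e^{Ck-\kappa s}.\tag{2.1}$$

### 2.2. A Sufficient Class of Tests

**Proposition 2.1.** There are $C_0<\infty$ and $\lambda<1$ such that the class

$$\mathcal D=\{\delta: P_\theta(\tau\ge k)\le C_0\lambda^k\text{ for all }\theta\text{ and }k\}$$

satisfies $R(G)=\inf_{\delta\in\mathcal D}R(G,\delta)$ for every $G$.

**Proof:** Modify any test so that, from time $m$ on, it stops as soon as one action has posterior loss at most $c$, and takes the better action. Let it also stop at histories of $G$-probability zero. This does not increase the risk.

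Choose $d>0$ so that $[\theta_0-d,\theta_0+d]$ is interior to $\Theta$ and $|\ell|\le c/2$ there. Whenever the modified test continues at a time $k\ge m$, each of $\{\theta>\theta_0+d\}$ and $\{\theta<\theta_0-d\}$ has posterior probability at least $c/(2\|\ell\|)$. The ratio of these two probabilities therefore lies in a fixed compact subset of $(0,\infty)$.

An observation $0$ multiplies the ratio by at most $f(0|\theta_0+d)/f(0|\theta_0-d)<1$. Hence a run of $j$ zeros forces stopping, for some $j$ independent of $G$. If $\mathcal X$ is finite, so does a long enough run of the value $x_{\max}$. Uniformly in $\theta$, one of these runs has probability bounded away from zero. The geometric bound follows. □

### 2.3. Alternative Form of the Risk

By sufficiency, the quantities

$$D_\delta(k,s)=P(\tau\ge k\mid S_k=s),\qquad A_\delta(k,s)=P(\tau=k,\text{ accept }H_0\mid S_k=s)$$

do not depend on $\theta$. Let $p(k,s)=P_G(S_k=s)$ and $u(k,s)=\int\ell(\theta)P_\theta(S_k=s)\,dG$. Then

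$$R(G,\delta)-\int\ell^+dG=c\sum_{k\ge1}\sum_sD_\delta(k,s)p(k,s)-\sum_{k\ge0}\sum_sA_\delta(k,s)u(k,s).\tag{2.2}$$

For $\delta\in\mathcal D$,

$$0\le A_\delta(k,s)\le D_\delta(k,s)\le\min\{1,\ C_0\lambda^k/p(k,s)\}.\tag{2.3}$$

## 3. Construction of the Empirical Bayes Sequential Test

### 3.1. Empirical Bayes Framework

The parameters $\theta_1,\theta_2,\dots$ are iid with unknown distribution $G$. An empirical Bayes procedure applies to problem $j$ a test $\delta_j$, chosen from the observations taken in earlier problems and from auxiliary randomization. Neither parameters nor losses are ever observed. Define

$$\Delta_j(G)=E\,R(G,\delta_j)-R(G),\qquad T_n(G)=\sum_{j\le n}\Delta_j(G),\qquad M_n=\inf\,\sup_G T_n(G).$$

The infimum is over all procedures, including those that know $n$, and the supremum is over all priors on $\Theta$. Observations taken only for the benefit of later problems are thus charged to the regret.

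### 3.2. Estimation of the Loss Difference

A **probe** is a pair $(\tau,Y)$, where $\tau\ge1$ is a bounded randomized stopping time and $Y$ is a bounded function of the stopped sample and the randomization. For a target function $g$, its characteristics are

$$b=\sup_\theta|E_\theta Y-g(\theta)|,\qquad t=\sup_\theta E_\theta\tau,\qquad v=\sup_\theta E_\theta Y^2.$$

With the target $g=\ell$, define

$$\rho_n=\inf_{\text{probes}}\{nb+(n^2tv)^{1/3}\}.\tag{3.1}$$

Every probe has $b\ge\|\ell\|/2$ or $tv\ge\|\ell\|^2/4$. From this and (3.1),

$$\rho_n\ge\kappa n^{2/3},\qquad \rho_j\le(j/n)^{2/3}\rho_n\ \ (j\le n),\qquad \sum_{j\le n}\rho_j/j\le C\rho_n.\tag{3.2}$$

Also $\rho_n=o(n)$. To see this, extend $\ell$ to a bounded uniformly continuous function on $\mathbb R$ and take $Y=\ell(\bar X_k)$ with $k$ large.

### 3.3. The Proposed Test

Divide the problems into blocks $\{N,\dots,2N-1\}$, for $N=1,2,4,\dots$. For block $N$, fix a probe with $Nb+(N^2tv)^{1/3}\le2\rho_N$. Put

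$$a_N=\{N^2(1+tv)\}^{1/3},\qquad n_N=\min(N,\lceil a_N\rceil).$$

By (3.2), $Nb+a_N\le C\rho_N$. Select $n_N$ problems of the block uniformly at random, and treat each as follows.

1. Draw $K$ with $P(K\ge k)=(k+1)^{-2}$ for $k\ge0$, and take $\max(K,m)$ observations.
2. With probability $1/t$, run the probe on further observations from the same problem and set $\tilde Y=tY$. Otherwise set $\tilde Y=0$.
3. Take either action.

Let $\hat p(k,s)$ and $\hat u(k,s)$ be the averages, over the selected problems, of

$$(k+1)^2\,\mathbf 1\{K\ge k,\,S_k=s\}\qquad\text{and}\qquad (k+1)^2\,\tilde Y\,\mathbf 1\{K\ge k,\,S_k=s\}.$$

Substitute these for $p$ and $u$ on the right of (2.2). Let $\hat\delta_N\in\mathcal D$ minimize the result to within $1/N$. The test $\hat\delta_N$ is used in all unselected problems of the next block.

## 4. Asymptotic Optimality

### 4.1. An Upper Bound for the Regret

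**Proposition 4.1.** The procedure of Section 3.3 satisfies $\sup_G\Delta_n(G)\le C\rho_n/n$ for all $n$.

**Proof:** The estimator $\hat p$ is unbiased. The mean of $\hat u(k,s)$ is $\int E_\theta Y\,P_\theta(S_k=s)\,dG$. Replacing $u$ by this mean changes (2.2) by at most $b$, for every $\delta$.

Since $E_\theta\tilde Y^2\le tv$, both estimators have standard deviation at most

$$(k+1)\{p(k,s)(1+tv)/n_N\}^{1/2}.$$

By (2.3) and the inequality $\min(1,y)\le y^{1/4}$, the expected supremum over $\mathcal D$ of the absolute error in estimating (2.2) is at most

$$b+C\Big(\frac{1+tv}{n_N}\Big)^{1/2}\sum_k(k+1)\lambda^{k/4}\sum_sp(k,s)^{1/4}.$$

By (2.1), the inner sum is at most $C(k+1)$, so the series is bounded. If $n_N\ge a_N$, Proposition 2.1 gives

$$E\,R(G,\hat\delta_N)-R(G)\le 2b+Ca_N/N+1/N\le C\rho_N/N.$$

If $n_N<a_N$, then $\rho_N\ge\kappa N$. The last bound then holds because risks are uniformly bounded on $\mathcal D$.

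A selected problem has bounded expected sample size, hence bounded risk. A given problem is selected with probability $n_N/N\le C\rho_N/N$. The result follows since $\rho_n$ is nondecreasing. □

### 4.2. Lower Bounds for the Regret

Let $G$ be a prior and $\mu$ a signed measure with $|\mu|\le G$. The ratios

$$L_k=P_\mu(X_1,\dots,X_k)/P_G(X_1,\dots,X_k)$$

form a $P_G$-martingale bounded by $\sup|d\mu/dG|\le1$. For a stopping time $\sigma$, define

$$I_\sigma(G,\mu)=E_GL_\sigma^2=\sum_k\sum_{x\in\mathcal X^k}P(\sigma=k\mid x)\frac{P_\mu(x)^2}{P_G(x)}.$$

This quantity is jointly convex in $(G,\mu)$.

**Proposition 4.2.** Fix $x^*\in\mathcal X^m$. Suppose that $|\mu|\le G$, that $\mu(\Theta)=0$, and that

$$I_\sigma(G,\mu)\le n^{-1}+\varepsilon^2E_G(\sigma-m)\quad\text{for all bounded }\sigma\ge m.\tag{4.1}$$

Put $\Lambda=|\int\ell(\theta)P_\theta(x^*)\,d\mu|$. There are priors $G_\pm$, depending on $(G,\mu,x^*)$ but not otherwise on $n$, such that for every procedure the number $T=\max_\pm T_n(G_\pm)$ satisfies

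$$T\ge\kappa n\Lambda\exp(-C\varepsilon^2T).\tag{4.2}$$

In particular, $M_n\ge\kappa\min(n\Lambda,\varepsilon^{-2})$. The constants may depend on $x^*$.

**Proof:** We may assume that the integral defining $\Lambda$ is positive and that $T<\infty$.

*Choice of priors.* Fix interior points $\theta'<\theta_0<\theta''$ with $\ell^-\le c/4$ on $[\theta',\theta_0]$. For a small constant $\gamma>0$, there is a prior $H$ on $\{\theta',\theta''\}$ such that

$$G_0=\gamma G+(1-\gamma)H\quad\text{satisfies}\quad\int\ell(\theta)P_\theta(x^*)\,dG_0=0.$$

Both weights of $H$ are bounded below, uniformly in $G$ and in small $\gamma$. Let $G_\pm=G_0\pm\gamma\mu/2$. Then $G_\pm\ge\gamma G/2$ and $G_\mp\le3G_\pm$.

For $\theta<\theta'$ and $x\in\mathcal X^m$, the monotone likelihood ratio gives $P_\theta(x)\le f(0|\theta')^{-m}P_{\theta'}(x)$. Hence, after any first stage, the posterior loss of accepting $H_0$ is at most $c/4+C\gamma$ under either prior. Fix $\gamma$ so that this is at most $c/2$. Stopping at $m$ is then optimal, and every test satisfies

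$$R(G_\pm,\delta)-R(G_\pm)\ge\tfrac c2E_{G_\pm}(\tau-m).\tag{4.3}$$

*Regret at $x^*$.* Let $\pi(\delta)$ be the probability that $\delta$ stops at $m$ and accepts $H_0$, given the first stage $x^*$. We have $\int\ell P_\theta(x^*)\,dG_\pm=\pm\gamma\Lambda/2$. Under $G_-$, the regret is therefore at least $\pi(\delta)\gamma\Lambda/2$. Under $G_+$, it is at least

$$\{1-\pi(\delta)\}\min\{\gamma\Lambda/2,\ cP_{G_+}(x^*)/2\}\ge\kappa\Lambda\{1-\pi(\delta)\}.$$

Let $Q_\pm$ be the laws of the whole record of $n$ problems, including the randomization. Summing over problems and using the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), we get

$$2T\ge\kappa n\Lambda\int\min(dQ_+,dQ_-)\ge\tfrac12\kappa n\Lambda\,e^{-\mathrm{KL}(Q_+,Q_-)}.\tag{4.4}$$

*Information.* By truncation, (4.1) extends to stopping times with finite mean. Given the past, the divergence contributed by a problem with stopping time $\tau$ is at most its chi-square divergence. As $G_\pm\ge\gamma G/2$, this is at most

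$$2\gamma I_\tau(G,\mu)\le2/n+4\varepsilon^2E_{G_+}(\tau-m).$$

The chain rule and (4.3) give $\mathrm{KL}(Q_+,Q_-)\le2+8\varepsilon^2T/c$. This proves (4.2). The last assertion follows by considering whether $T\le\varepsilon^{-2}$. □

We now introduce the condition

**(A)** $\mathcal X^m$ is finite; that is, $\mathcal X$ is finite or $m=0$.

**Proposition 4.3.** Under (A), $M_n\ge\kappa\rho_n$ for all large $n$.

**Proof:** Take $x^*$ and $\nu_0$ from Lemma 5.3, and let $G=|\nu_0|$ and $\mu=n^{-1/3}\nu_0$. Then $I_\sigma\le n^{-2/3}$ for every $\sigma$. Lemma 5.2 and Proposition 4.2 give $M_n\ge\kappa n^{2/3}$. It remains to treat those $n$ for which $\rho_n\ge Bn^{2/3}$, where $B$ is a large constant chosen below.

Put $\varepsilon=\rho_n^{-1/2}$. Lemma 5.1 supplies $(G,\mu)$ with $|\mu|\le G$ and

$$\int\ell\,d\mu\ge\frac{\rho_n}{3n},\qquad I_\sigma(G,\mu)\le C\varepsilon^2E_G\sigma\quad\text{for all bounded }\sigma\ge1.$$

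We correct $\mu$ so that the first stage carries no information. Fix a finite set of interior parameter values whose vectors $(P_\theta(x))_{x\in\mathcal X^m}$ span the same space as those of all $\theta\in\Theta$. Let $U$ be uniform on this set. We have

$$\sum_{x\in\mathcal X^m}|P_\mu(x)|=E_G|L_m|\le I_{m+1}(G,\mu)^{1/2}\le C\varepsilon.$$

Hence there is a signed measure $\nu$ with $|\nu|\le C\varepsilon U$ and $P_{\mu+\nu}=0$ on $\mathcal X^m$.

Let $G'=(G+U)/2$ and $\mu'=(\mu+\nu)/2$. For large $n$ we have $|\mu'|\le G'$, and convexity gives $I_\sigma(G',\mu')\le C\varepsilon^2E_{G'}\sigma$ for bounded $\sigma\ge1$. Since $P_{G'}$ is bounded below on $\mathcal X^m$, Lemma 5.2 yields (4.1) with $C\varepsilon^2$ in place of $\varepsilon^2$.

Finally, $\varepsilon\le B^{-3/2}\rho_n/n$. For $B$ large enough,

$$\sum_{x\in\mathcal X^m}\int\ell(\theta)P_\theta(x)\,d\mu'=\int\ell\,d\mu'\ge\frac{\rho_n}{6n}-C\varepsilon\ge\frac{\rho_n}{12n}.$$

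One of these finitely many terms is at least $\kappa\rho_n/n$. Apply Proposition 4.2 with the corresponding $x^*$. □

### 4.3. Evaluation for Power Losses

Consider

$$\ell(\theta)=w(\theta)F(\theta-\theta_0),\qquad F(y)=k_1(y^+)^\alpha-k_0(y^-)^\alpha,\tag{4.5}$$

where $\alpha,k_0,k_1>0$ and $w$ is positive and infinitely differentiable in a neighborhood of $\Theta$. We extend $w$ smoothly to $\mathbb R$ with compact support. The weighted linear loss of Liang (1998) has this form, with $\alpha=1$ and $k_0=k_1$.

**Proposition 4.4.** For the loss (4.5),

$$\rho_n=\begin{cases}O(n^{2/(2+\alpha)})&\text{if }\alpha<1,\\ O(n^{2/3}(\log n)^{1/3})&\text{if }\alpha=1\text{ and }k_0\ne k_1,\\ O(n^{2/3})&\text{otherwise.}\end{cases}$$

**Proof:** If $\alpha<1$, apply Lemma 5.4 with $s=\alpha$ and $r=1$. It gives $b\le C2^{-J\alpha/2}$ and $tv\le C2^{J(1-\alpha)}$. Take $2^J$ of order $n^{2/(2+\alpha)}$.

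In the second case, apply Lemma 5.5 with $J=\lceil\log_2n\rceil$.

In the remaining cases $\ell$ has a Hölder continuous derivative, so Lemma 5.4 applies with some $s>1$. Then $tv$ stays bounded while $b\to0$ as $J\to\infty$. □

**Proposition 4.5.** For the loss (4.5), the following hold for large $n$, whether or not (A) is satisfied.

(a) If $\alpha<1$, then $M_n\ge\kappa n^{2/(2+\alpha)}$.

(b) If $\alpha=1$ and $k_0\ne k_1$, then $M_n\ge\kappa n^{2/3}(\log n)^{1/3}$.

(c) If $F$ is not a polynomial, then $M_n\ge n^{2/3-o(1)}$.

**Proof:** In each case $F$ is not a polynomial on $[-1,1]$. So, for any integer $q\ge2$, there is a finitely supported signed measure $\nu$ on $[-1,1]$, of total variation $1/2$, that annihilates polynomials of degree less than $q$ and has $\int F\,d\nu>0$.

Define $\nu_h$ and $H_h$ as in Lemma 5.6, and fix any $x^*$. By the homogeneity of $F$, for all small $h$,

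$$\int\ell(\theta)P_\theta(x^*)\,d\nu_h\ge\kappa h^\alpha.\tag{4.6}$$

Since $H_h$ has mass at least $1/2$ at $\theta_0$, Lemma 5.6 implies

$$I_\sigma(H_h,\nu_h)\le Ch^{2q}+Ch^2E_{H_h}(\sigma-m).\tag{4.7}$$

(a) Take $q=2$ and $h=n^{-1/(2+\alpha)}$, so that $h^4=o(1/n)$. Proposition 4.2 gives $M_n\ge\kappa\min(nh^\alpha,h^{-2})$.

(b) Take $q=2$. Let $\mathcal H$ be the set of powers of $2$ in $[n^{-1/4},n^{-1/5}]$. Its cardinality $J$ is of order $\log n$. Put $\eta=(J/n)^{1/3}$ and

$$G=\frac1J\sum_{h\in\mathcal H}H_h,\qquad \mu=\frac1J\sum_{h\in\mathcal H}\frac\eta h\,\nu_h.$$

For large $n$ we have $|\mu|\le G$, and (4.6) gives $\Lambda\ge\kappa\eta$. Summing two geometric series shows that

$$\sum_{h\in\mathcal H}h^{-2}\min(1,h^2Z)^2\le CZ\quad\text{for every }Z\ge0.$$

By convexity and Lemma 5.6, therefore,

$$I_\sigma(G,\mu)\le\frac{\eta^2}J\sum_{h\in\mathcal H}h^{-2}I_\sigma(H_h,\nu_h)\le C\eta^2n^{-2/5}+\frac{C\eta^2}JE_{\theta_0}(\sigma-m).$$

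The first term on the right is $o(1/n)$, and $E_{\theta_0}(\sigma-m)\le2E_G(\sigma-m)$. Proposition 4.2 gives

$$M_n\ge\kappa\min(n\eta,J/\eta^2)=\kappa n^{2/3}J^{1/3}.$$

(c) Fix $\gamma>0$. Take $h=n^{-\gamma}$, $q\ge1/(2\gamma)$, $G=H_h$ and $\mu=n^{-1/3}\nu_h$. By (4.6), (4.7) and Proposition 4.2, $M_n\ge\kappa_\gamma n^{2/3-\alpha\gamma}$ for large $n$. Since $\gamma$ is arbitrary, (c) follows. □

### 4.4. Rate of Convergence

We write $\asymp$ when the ratio of the two sides lies between positive constants for all large $n$. Both theorems refer to the model of Section 2.1, so that $\Theta$ is compact and $\ell$ is continuous with the sign of $\theta-\theta_0$.

**Theorem 4.1.** The procedure of Section 3.3 is asymptotically optimal relative to the Bayes sequential test, with $\sup_G\Delta_n(G)=O(\rho_n/n)$. If (A) holds, then

$$M_n\asymp\inf_{\text{probes}}\{nb+(n^2tv)^{1/3}\},$$

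and no procedure has $\sup_G\Delta_n(G)=o(\rho_n/n)$.

**Proof:** Combine Propositions 4.1 and 4.3 with (3.2). A procedure with $\sup_G\Delta_n(G)=o(\rho_n/n)$ would give $M_n=o(\rho_n)$. □

**Theorem 4.2.** Let the loss be (4.5).

(a) If $\alpha<1$, then $M_n\asymp n^{2/(2+\alpha)}$.

(b) If $\alpha=1$ and $k_0\ne k_1$, then $M_n\asymp n^{2/3}(\log n)^{1/3}$.

(c) In all other cases $M_n=O(n^{2/3})$, and $M_n\asymp n^{2/3}$ under (A). Without (A), $M_n=n^{2/3-o(1)}$, except possibly when $\alpha$ is an odd integer and $k_0=k_1$.

**Proof:** This follows from Theorem 4.1, Propositions 4.4 and 4.5, and (3.2). □

Under (A), neither an exponential rate at every prior nor learning from first stages alone is possible.

**Corollary 4.1.** Under (A), there are two fixed priors $G_\pm$ such that every procedure has $\max_\pm T_n(G_\pm)\ge\kappa\log n$ for large $n$. If a procedure uses the past only through the first-stage samples, then $\max_\pm T_n(G_\pm)\ge\kappa n$.

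**Proof:** Apply Lemma 5.2 and (4.2) to $G=|\nu_0|$ and $\mu=\nu_0$, with $\nu_0$ from Lemma 5.3. This gives $T\ge\kappa ne^{-CT}$, and hence the first claim. The first-stage samples have the same law under $G_+$ and $G_-$. Applying (4.4) to the record of these samples alone gives the second. □

## 5. Lemmas

The first lemma turns the absence of a good probe into a perturbation that no stopping rule can detect cheaply.

**Lemma 5.1.** Let $\varepsilon=\rho_n^{-1/2}$. There are a prior $G$ and a signed measure $\mu$, with $|\mu|\le G$, such that $\int\ell\,d\mu\ge\rho_n/(3n)$ and

$$I_\sigma(G,\mu)\le4\varepsilon^2(\|\ell\|+E_G\sigma)\quad\text{for all bounded }\sigma\ge1.$$

**Proof:** Enlarge the class of probes by allowing $\tau=0$, with $Y=0$ on that event. The probability $\pi=P(\tau\ge1)$ does not depend on $\theta$. If $\pi>0$, conditioning on $\tau\ge1$ and multiplying $Y$ by $\pi$ gives an ordinary probe with the same $b$ and the same product $tv$. If $\pi=0$, the probe $(1,0)$ does so.

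Thus every member of the enlarged class has $b\ge\rho_n/(2n)$ or $(tv)^{1/2}\ge(\rho_n/2)^{3/2}/n$. Associate with it the continuous function

$$\Phi(\theta,s)=s\{\ell(\theta)-E_\theta Y\}+\varepsilon^2E_\theta Y^2+E_\theta\tau,\qquad(\theta,s)\in\Theta\times\{-1,1\}.$$

Then

$$\max\Phi\ge\max(b,\varepsilon^2v,t)\ge\max\{b,\varepsilon(tv)^{1/2}\}\ge\rho_n/(3n).$$

These functions form a convex set, because probes may be mixed at random. The probability measures on $\Theta\times\{-1,1\}$ form a weakly compact convex set. By the minimax theorem (Sion, 1958), one such measure $\Pi$ satisfies $\int\Phi\,d\Pi\ge\rho_n/(3n)$ for all $\Phi$.

Let $G$ be the $\theta$-marginal of $\Pi$, and let $\mu=\Pi(\cdot\times\{1\})-\Pi(\cdot\times\{-1\})$. The choice $\tau=0$ gives the first assertion. The choice $\tau=\sigma$, $Y=L_\sigma/(2\varepsilon^2)$ has $\int E_\theta Y\,d\mu=E_G(YL_\sigma)$, and so gives

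$$0\le\int\ell\,d\mu-\frac{I_\sigma(G,\mu)}{4\varepsilon^2}+E_G\sigma.$$

This is the second assertion. □

**Lemma 5.2.** Let $|\mu|\le G$. Suppose that $P_\mu=0$ and $P_G\ge p_0>0$ on $\mathcal X^m$, and that $I_\sigma(G,\mu)\le\varepsilon^2E_G\sigma$ for all bounded $\sigma\ge1$. Then, for all bounded $\sigma\ge m$,

$$I_\sigma(G,\mu)\le(1+m/p_0)\,\varepsilon^2E_G(\sigma-m).$$

**Proof:** Both sides are averages over the randomization, so we may take $\sigma$ nonrandomized. If $\sigma\equiv m$, both vanish. Otherwise $\sigma\ge1$ and $E_G(\sigma-m)\ge p_0$, whence $E_G\sigma\le(1+m/p_0)E_G(\sigma-m)$. □

**Lemma 5.3.** Under (A), there are $x^*\in\mathcal X^m$ and a signed measure $\nu_0$ of total variation one, supported on finitely many interior points, such that $P_{\nu_0}=0$ on $\mathcal X^m$ and $\int\ell(\theta)P_\theta(x^*)\,d\nu_0\ne0$.

**Proof:** The functions $\theta\mapsto P_\theta(x)$, $x\in\mathcal X^m$, span a finite-dimensional space $V$ that contains the constants. If $\ell V\subset V$, all powers of $\ell$ would lie in $V$. Then $\ell$ would satisfy a nontrivial polynomial equation and take finitely many values, which is false. Hence $\ell P_\theta(x^*)\notin V$ for some $x^*$. By continuity and finite dimensionality, a finite combination of evaluations at interior points separates this function from $V$. □

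The next two lemmas construct probes.

**Lemma 5.4.** Let $0<s\le2$, and let $r\ge1$ be an integer. Suppose that $g$ is continuous on $\mathbb R$, that $|g|\le A$, and that

$$|g(y+h)+g(y-h)-2g(y)|\le A(rh^2)^{s/2}\quad\text{for all }y,h.$$

For $J\ge0$, put $\Sigma_J=\sum_{i=0}^J2^{i(1-s)/2}$. There is a probe for $g$ with

$$b\le CA2^{-Js/2},\qquad t\le r\Sigma_J,\qquad v\le CA^2\Sigma_J,$$

where $C$ does not depend on $g,A,r,J$.

**Proof:** Let $Y_0=g(\bar X_r)$. For $i\ge1$, take $2^ir$ observations, with overall average $\bar X$ and half-sample averages $\bar X',\bar X''$, and put

$$Y_i=g(\bar X)-\tfrac12\{g(\bar X')+g(\bar X'')\}.$$

By (2.1), $E_\theta Y_i^2\le CA^22^{-is}$. The means telescope, so $\sum_{i\le J}E_\theta Y_i=E_\theta g(\bar X_{2^Jr})$, which tends to $g(\theta)$ as $J\to\infty$.

Draw $i\in\{0,\dots,J\}$ with probability $\pi_i$ proportional to $2^{-i(1+s)/2}$, and report $Y_i/\pi_i$. The bias is at most $\sum_{i>J}|E_\theta Y_i|$, the expected sample size is $\sum\pi_i2^ir$, and the second moment is $\sum E_\theta Y_i^2/\pi_i$. The three bounds follow. □

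For a linear loss with unequal slopes, Lemma 5.4 gives only $tv=O(J^2)$. Sequential screening removes one factor $J$.

**Lemma 5.5.** For the loss (4.5) with $\alpha=1$ and every large $J$, there is a probe with $b\le C2^{-J}$, $t\le CJ$ and $v\le C$.

**Proof:** Fix $j_0$ so that $\{|\theta-\theta_0|\le2^{1-j_0}\}$ is interior to $\Theta$. A smooth dyadic partition of unity gives

$$\ell=\ell_*+\sum_{j=j_0}^J\ell_j+O(2^{-J})\quad\text{uniformly.}$$

Here $\ell_*$ is a fixed smooth function with compact support. Each $\ell_j$ is smooth, is supported in $\{2^{-j-1}\le|\theta-\theta_0|\le2^{-j+1}\}$, and satisfies $|\ell_j^{(i)}|\le C2^{(i-1)j}$ for $i=0,1,2$.

Let $e_j(\theta)$ be the indicator of $2^{-j-3}\le|\theta-\theta_0|\le2^{-j+3}$. Then $\sum_je_j\le7$.

*The screen at level $j$.* Inspect the sample at the times $B4^j2^i$, for $i=0,\dots,\lceil\log_2J\rceil$, where $B$ is a fixed integer. Abandon it at the first inspection at which

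$$|\bar X-\theta_0|\notin[2^{-j-2},2^{-j+2}].$$

Let $r_j\le2B4^jJ$ be the last inspection time, and let $s_j(\theta)$ be the probability of passing all inspections.

By (2.1), at inspection $i$ the event $|\bar X-\theta|\ge2^{-j-3}$ has probability at most $CB^{-2}4^{-i}$. Choose $B$ so that these bounds sum to at most $1/2$. Then $s_j\ge1/2$ on the support of $\ell_j$. If $e_j(\theta)=0$, passing inspection $i$ requires that same event. In this case $s_j(\theta)\le CJ^{-2}$, and the screen has expected length at most $C4^j$.

*Correction for the screen.* The function $s_j$ is the probability of an event determined by $r_j$ observations. Differentiating the likelihood in the natural parameter shows that $|s_j'|\le Cr_j^{1/2}$ and $|s_j''|\le Cr_j$ on the support of $\ell_j$. Hence $g_j=\ell_j/s_j$, extended by zero, satisfies

$$|g_j|\le C2^{-j},\qquad|g_j''|\le C2^{-j}r_j.$$

By Lemma 5.4 with $s=2$, there is a probe for $g_j$ with bias at most $2^{-J}/J$, expected length at most $Cr_j$ and second moment at most $C4^{-j}$.

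If the screen is passed, run this probe on fresh observations. Otherwise report zero. The resulting probe $(\tau_j,Y_j)$ estimates $s_jg_j=\ell_j$ with bias at most $2^{-J}/J$, and

$$E_\theta\tau_j\le C4^j\{1+Je_j(\theta)\},\qquad E_\theta Y_j^2\le C4^{-j}\{J^{-2}+e_j(\theta)\}.$$

*Mixing the levels.* Lemma 5.4 also gives a probe for $\ell_*$ with bias at most $2^{-J}$ and bounded $t$ and $v$. Choose it with probability $1/2$. Otherwise choose level $j$ with probability proportional to $4^{-j}$. Divide the output by the probability of the choice made. Then $b\le C2^{-J}$, and

$$t\le C+C\sup_\theta\sum_j\{1+Je_j(\theta)\}\le CJ,\qquad v\le C+C\sup_\theta\sum_j\{J^{-2}+e_j(\theta)\}\le C.\qquad\square$$

The last lemma bounds the information at every scale by expectations under the single parameter $\theta_0$. This is what allows the scales to be summed in Proposition 4.5(b).

Write $E_0$ and $P_0$ for expectation and probability under $\theta_0$. Put

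$$\xi_i=X_i-\theta_0,\qquad W_k=\sum_{i\le k}\xi_i,\qquad\psi(u)=\log E_0e^{u\xi_1},\qquad\theta(u)=\theta_0+\psi'(u).$$

The likelihood ratio of $\theta(u)$ to $\theta_0$ after $k$ observations is $\exp\{uW_k-k\psi(u)\}$.

**Lemma 5.6.** Let $q\ge2$. Let $\nu$ be a signed measure on $[-1,1]$, of total variation $1/2$, that annihilates polynomials of degree less than $q$. Let $\nu_h$ be its image under $y\mapsto\theta(hy)$, and let $H_h$ be $|\nu_h|$ plus an atom of mass $1/2$ at $\theta_0$. For a bounded stopping time $\sigma\ge m$, put

$$Z=\sigma-m+\max_{m\le k\le\sigma}(W_k-W_m)^2.$$

Then $E_0Z\le CE_0(\sigma-m)$ and, for all small $h$,

$$I_\sigma(H_h,\nu_h)\le Ch^{2q}\{1+E_0(\sigma-m)\}+CE_0\min(1,h^2Z)^q.$$

The constants may depend on $q$, but not on $h$ or $\sigma$.

**Proof:** The bound on $E_0Z$ follows from Doob's inequality and Wald's identity.

Choose $h_0<1$ so that $\psi$ is analytic with $|\psi(z)|\le C|z|^2$ for complex $|z|\le2h_0$, so that $E_0e^{2h_0|\xi_1|}<\infty$, and so that $\theta(u)\in\Theta$ for $|u|\le h_0$. Let $h\le h_0$, and put

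$$\zeta=\min\{k:k+W_k^2\ge h^{-2}\},\qquad Z^*=1+\sigma+\max_{k\le\sigma}W_k^2.$$

On $\{\sigma<\zeta\}$, the function $g(z)=\exp\{zW_\sigma-\sigma\psi(z)\}$ is bounded by $C$ for $|z|\le h+h_0/\sqrt{Z^*}$. Cauchy's estimate gives $|g^{(q)}|\le C(Z^*)^{q/2}$ on $[-h,h]$. By Taylor's theorem,

$$\Big|\int g(hy)\,d\nu(y)\Big|\le C\min(1,h^2Z^*)^{q/2}.$$

Since $P_{H_h}\ge P_0/2$, the event $\{\sigma<\zeta\}$ contributes at most $CE_0\min(1,h^2Z^*)^q$ to $I_\sigma$.

The event $\{\zeta\le\sigma\}$ contributes at most $P_{H_h}(\zeta\le\sigma)$, because $|L_\sigma|\le1$. We change measure at time $\zeta$, using $\psi\ge0$ on the real line and $h|W_{\zeta-1}|<1$. This gives

$$\begin{aligned}
P_{H_h}(\zeta\le\sigma)&\le e\,E_0\big[e^{h|\xi_\zeta|};\ \zeta\le\sigma\big]\\
&\le e^2P_0(\zeta\le\sigma)+e\,E_0\sigma\;E_0\big[e^{h|\xi_1|};\ h|\xi_1|>1\big]\\
&\le e^2P_0(h^2Z^*\ge1)+Ch^{2q}E_0\sigma.
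\end{aligned}$$

Therefore $I_\sigma\le CE_0\min(1,h^2Z^*)^q+Ch^{2q}E_0\sigma$.

Finally, $Z^*\le2Z+Z_0$, where $Z_0=1+m+2\max_{k\le m}W_k^2$ has finite moments of all orders. Hence

$$E_0\min(1,h^2Z^*)^q\le CE_0\min(1,h^2Z)^q+Ch^{2q},$$

which completes the proof. □

## 6. Examples

**Example 1.** *(The binomial distribution.)* Lots are inspected item by item, or in groups of fixed size, at a constant cost. The probability $p$ that an item is good varies from lot to lot according to an arbitrary distribution on $[0,1]$. Rejecting a lot costs $k_1(p-p_0)^+$ and accepting it costs $k_0(p_0-p)^+$, where $0<p_0<1$.

Condition (A) holds for every first-stage size. By Corollary 4.1, a procedure that learns only from first-stage samples has worst-case total regret of order $n$. By Theorem 4.2, the minimax total regret against the Bayes sequential inspection plan has order $n^{2/3}$ if $k_0=k_1$, and order $n^{2/3}(\log n)^{1/3}$ otherwise. The procedure of Section 3.3 attains these orders, with the probes of Lemmas 5.4 and 5.5 respectively.

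**Example 2.** *(The Poisson distribution.)* Let $f(x|\theta)=e^{-\theta}\theta^x/x!$, with $\theta$ in a compact subinterval of $(0,\infty)$, and let $m=1$. Take

$$\ell(\theta)=e^\theta\{k_1(\theta-\theta_0)^+-k_0(\theta_0-\theta)^+\}.$$

For $k_0=k_1=1$ this is the loss of Liang (1998), and we assert only $M_n=O(n^{2/3})$. For any $k_0\ne k_1$, Theorem 4.2(b) gives $M_n\asymp n^{2/3}(\log n)^{1/3}$. This is the same order as in Example 1, even though the compulsory observations now identify the whole prior.
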